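# A ZETA EXPONENT AT THE CRITICAL LEAK OF THE TIME-EVOLVING SPIKING NEURON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The time-evolving leaky integrate-and-fire (TE-LIF) neuron combines a leak $\beta$ with temporal weights that halve at every step. At $\beta=1/2$ the two cancel, and constant inputs produce only $O(T^2)$ spike trains of length $T$. We ask what happens when they almost cancel. The answer is governed by $\rho=2.4787\ldots$, the root above 2 of $\zeta(\rho-1)=2\zeta(\rho)$. Write $\lambda=2\beta$. For a neuron started at rest, the number of spike trains is exactly constant on the range $1<\lambda^T\le4$, where it is asymptotic to a constant times $T^\rho$. The constant 4 is sharp. For all $T$ and all $\lambda\in(1,2)$ bounded away from 2, the number has order $\lambda^T\min\{T,(\lambda-1)^{-1}\}^\rho$, both at rest and for the best initial potential. We also show that Thue–Morse–Sturmian words have, in total, order $n^{\rho+1}$ factors of length $n$. This answers a question of Steiner up to constant factors.

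## 1 INTRODUCTION

A spiking neuron driven by a constant current divides its input space into regions, one for each spike train. The number of regions is a standard measure of expressivity. For a leaky integrate-and-fire (LIF) neuron it is at most quadratic in the latency $T$ (Nguyen et al., 2025).

The TE-LIF neuron of the SpikeDet detector (Anonymous, 2026) was designed to exceed this limit. It multiplies input, threshold and reset by $\omega_t=2^{T-t}$. Relative to the shrinking threshold, the stored potential is then multiplied by the *gain* $\lambda=2\beta$ at each step. The neuron thus has a critical leak, $\beta=1/2$, in the middle of its parameter range.

Two things are known about the count. (1) *At or below the critical leak* the neuron is an ordinary LIF neuron, and the quadratic bound applies. (2) *The maximum over all leaks* has order $2^T/T$, and $\beta=1$ attains this order (Zhang et al., 2026). Neither fact describes how quadratic growth turns into exponential growth.

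We find an intermediate regime. Once $\lambda>1$, a rational firing rate with small enough denominator $q$ opens into a short interval of inputs. On this interval the neuron behaves like a copy of itself that runs $q$ times more slowly and has gain $\lambda^q$. The copies contain further copies. With $\varphi$ Euler's function, there are $\varphi(q)$ rates of denominator $q$, so the natural exponent solves $\sum_{q\ge2}\varphi(q)q^{-\rho}=1$. Our contributions are:

1) An exact count for a neuron at rest with $1<\lambda^T\le4$. It grows like $T^\rho$, and the constant 4 cannot be increased (Theorem 4.1).
2) An upper bound uniform in latency, initial potential and gain $1<\lambda<2$. A neuron at rest matches it up to a constant when $\lambda$ stays away from 2 (Theorem 4.2).
3) The order of growth of the Thue–Morse–Sturmian language (Corollary 5.1).

## 2 RELATED WORK

**Region counting** for discrete-time LIF networks was developed by Nguyen et al. (2025), who proved the tight bound $1+T(T+1)/2$ for one neuron with gain in $[0,1]$. Anonymous (2026) state a cubic bound for TE-LIF, with a proof that omits the leak. That bound is incorrect. Zhang et al. (2026), who call the neuron TM-LIF, prove the order $2^T/T$ quoted above. Our results give the order for each fixed $\beta\in(1/2,1)$ and remain sharp as $\beta\downarrow1/2$.

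**Lorenz maps** are interval maps with two increasing branches, and the normalized neuron is one. The parameter intervals on which $y\mapsto\lambda y+x\bmod1$ contains a copy of such a map are classical (Glendinning, 1990; Glendinning & Sparrow, 1993). We rederive what we need of this structure. The main new estimate concerns the inputs left between the copies. Its separation of long pieces from short ones follows the idea of Lasota & Yorke (1973).

**Thue–Morse–Sturmian words** arise from three substitutions (Steiner, 2020), which also generate the tree used below. Steiner asked for the complexity of this family. The sequence $\psi$ that counts our tree is known from the Mandelbrot set (OEIS A006874, with a recurrence by Jovovic).

## 3 PRELIMINARY

**TE-LIF.** With constant current $I$, threshold $V_{th}>0$ and initial potential $H_0$, the neuron is
$$V_t=\beta H_{t-1}+I\omega_t,\qquad S_t=\mathbf 1[V_t>V_{th}\omega_t],\qquad H_t=V_t-V_{th}S_t\omega_t .$$
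Put $x=I/V_{th}$, $h=H_0/(V_{th}\omega_0)$ and $y_t=V_t/(V_{th}\omega_t)-1$. Then $S_t=\mathbf 1[y_t>0]$ and
$$y_1=\lambda h+x-1,\qquad y_{t+1}=\begin{cases}\lambda y_t-(1-x),&S_t=1,\\ \lambda y_t+(x+\lambda-1),&S_t=0.\end{cases}\tag{1}$$

**Regions.** Let $N_{\lambda,h}(T)$ be the number of trains $(S_1,\dots,S_T)$ obtained as $x$ ranges over $\mathbb R$. The neuron is *at rest* if $h=0$. For $\lambda=1$ and $h=0$, the train changes at the fractions in $(0,1]$ with denominator at most $T$. Hence $N_{1,0}(T)=1+\sum_{n\le T}\varphi(n)\sim3T^2/\pi^2$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

## 4 METHOD

### 4.1 An Exact Count Above the Critical Leak

**Motivation.** A resting neuron with $\lambda=1$ never emits $0011$. For every $\lambda>1$ it does so when $1/(1+\lambda^2)<x<1/(1+\lambda)$. Near the rate $1/2$, the blocks $10$ and $01$ have become the letters of a new alphabet.

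**Mathematical Formulation.** Consider the ternary tree of pairs of binary words with root $(1,0)$, in which the node $(A,B)$ has the children
$$(AB,\,B),\qquad(A,\,BA),\qquad(AB,\,BA).\tag{2}$$
The first two moves generate the Farey tree. The third is the change of alphabet. Define
$$\psi(1)=1,\qquad\psi(n)=\sum_{d\mid n,\ d\ge2}\varphi(d)\,\psi(n/d)\quad(n\ge2),\qquad\Psi(T)=\sum_{n\le T}\psi(n).$$
For $n\ge2$, exactly $\psi(n)$ nodes have $|AB|=n$. Let $Z(s)=\sum_n\varphi(n)n^{-s}=\zeta(s-1)/\zeta(s)$, and let $\rho=2.4787\ldots$ be the solution of $Z(\rho)=2$ in $(2,\infty)$.

**Theorem 4.1.** *For all $\lambda>1$ and $T\ge1$,*
$$N_{\lambda,0}(T)\ge1+\Psi(T),$$
*with equality if $\lambda^T\le4$. For each $K>4$, equality fails at $\lambda=K^{1/T}$ for all large $T$. Moreover $\Psi(T)\sim\kappa T^\rho$, where $\kappa=1/(\rho|Z'(\rho)|)\approx0.156$.*

**Remark.** The count jumps at the critical leak and then stays on a plateau. For large $T$, an arbitrarily small excess gain gives more regions than any LIF neuron has (Table 1). The proof is in Appendix B.

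Table 1: Region counts, evaluated from the formulas above.

| $T$ | 4 | 8 | 16 | 32 |
|---|---|---|---|---|
| At rest, $\lambda=1$ | 7 | 23 | 81 | 325 |
| Best LIF neuron | 11 | 37 | 137 | 529 |
| At rest, $1<\lambda^T\le4$ | 8 | 33 | 168 | 881 |

### 4.2 A Uniform Law for the Transition

**Theoretical Insight.** A copy with time unit $Q$ has gain $\lambda^Q$, and it exists only while $\lambda^Q<2$. There are therefore about $(\lambda-1)^{-\rho}$ copies. At long latency, a typical copy contributes about $\lambda^T$ regions. This suggests the scale
$$G_\lambda(T)=\lambda^T\min\{T,(\lambda-1)^{-1}\}^{\rho}.$$

**Theorem 4.2.** *(a) There is an absolute constant $C$ such that $N_{\lambda,h}(T)\le C\,G_\lambda(T)$ for all $1<\lambda<2$, $h\in\mathbb R$ and $T\ge1$.*

*(b) For each $\Lambda\in(1,2)$ there is $c_\Lambda>0$ such that $N_{\lambda,0}(T)\ge c_\Lambda G_\lambda(T)$ for all $1<\lambda\le\Lambda$ and $T\ge1$. The same lower bound holds for every $h\in[0,1]$ once $T\ge T_0(\lambda,h)$.*

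**Remark.** The exponent $\rho$ survives beyond the plateau. For every $h\in[0,1]$, the long-latency count has order $\lambda^T$, with a prefactor that diverges like $(\lambda-1)^{-\rho}$ at the critical leak. The restriction $\Lambda<2$ is necessary, by the $O(2^T/T)$ bound of Zhang et al. (2026). The proof is in Appendix C.

## 5 APPLICATIONS

**Layers.** Take $n$ neurons of gain $\lambda\in(1,\Lambda]$, with $\Lambda<2$, whose currents are affine functions on $\mathbb R^d$. For fixed $n,d,\Lambda$, the largest number of regions over weights, biases and initial potentials is $\asymp G_\lambda(T)^{\min(n,d)}$. Indeed, each neuron contributes $O(G_\lambda(T))$ parallel hyperplanes, and resting neurons with linearly independent weights attain this order.

**Beyond Spiking Neurons.** Let $F(n)$ be the number of words of length $n$ that occur as factors (contiguous subwords) of $AB$ for some node of (2). These are the factors of the Thue–Morse–Sturmian words. With only the first two moves, the count is asymptotic to $n^3/\pi^2$ (Mignosi, 1991). Appendix D proves the following answer to the question in Steiner (2020, Section 3).

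**Corollary 5.1.** $F(n)\asymp n^{\rho+1}=n^{3.4787\ldots}$.

## 6 CONCLUSION

The resting TE-LIF neuron passes from quadratic to exponential expressivity through a plateau of order $T^{2.4787\ldots}$. The exponent counts nested copies of the neuron. It also determines the prefactor of the exponential growth that follows.

## REFERENCES

Anonymous. Unleashing SNNs in object detection with time-evolving neuron and dual-stream spiking attention. ICLR submission, 2026.

P. Glendinning. Topological conjugation of Lorenz maps by β-transformations. *Math. Proc. Cambridge Philos. Soc.*, 107, 1990.

P. Glendinning and C. Sparrow. Prime and renormalisable kneading invariants and the dynamics of expanding Lorenz maps. *Physica D*, 62, 1993.

A. Lasota and J. A. Yorke. On the existence of invariant measures for piecewise monotonic transformations. *Trans. Amer. Math. Soc.*, 186, 1973.

F. Mignosi. On the number of factors of Sturmian words. *Theoret. Comput. Sci.*, 82, 1991.

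H. L. Montgomery and R. C. Vaughan. *Multiplicative Number Theory I*. Cambridge University Press, 2007.

D. A. Nguyen, E. Araya, A. Fono, and G. Kutyniok. Time to spike? Understanding the representational power of spiking neural networks in discrete time. *ICML*, 2025. arXiv:2505.18023.

OEIS Foundation. Sequence A006874. *The On-Line Encyclopedia of Integer Sequences*.

W. Steiner. Thue–Morse–Sturmian words and critical bases for ternary alphabets. *Bull. Soc. Math. France*, 148, 2020. arXiv:1902.07078.

J. Zhang, Y. Ren, W. Huang, X. Yuan, Z. Chen, N. Ye, and Q. Gu. Unleashing SNNs for object detection with time-modulated neuron and dual-stream spiking attention. arXiv:2612.14713, 2026.

# APPENDIX

## A NOTATION AND BASIC LEMMAS

**1. Breakpoints and Orbits.**

Let $\lambda>1$ and $D_t=(\lambda^t-1)/(\lambda-1)$. Start with the single open *cell* $\mathbb R$ at time 0. On each cell of time $t-1$, the function $y_t(x)$ is affine with slope $D_t$. If it vanishes in the cell, its zero is a *breakpoint of order $t$* and splits the cell into two open cells. Different cells carry different trains, and a breakpoint carries the train of an adjacent cell. So $N_{\lambda,h}(T)$ is one plus the number of breakpoints of order at most $T$.

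An *orbit* follows the recursion in (1) from any starting value, for fixed $x$. It *emits* 1 at positive values and 0 at negative values. At the value 0 we allow either tie rule. Let $R_k(x)$ be the orbit from $R_0=0$ in which ties spike. Let $L_k(x)$ be the orbit from $L_0=0$ in which ties are silent. Away from breakpoints, these equal $y_k$ for $h=0$ and $h=1$ respectively. Since all slopes are positive, the one-sided limits at a breakpoint $z$ of order $s$ are
$$y_{s+k}(z+)=R_k(z),\qquad y_{s+k}(z-)=L_k(z).\tag{3}$$

The *mirror symmetry* $(x,h,y)\mapsto(2-\lambda-x,\,1-h,\,-y)$ exchanges the two letters and the two tie rules. It preserves orders of breakpoints. We also use the following fact, which holds because distances grow while letters agree.

$(*)$ If two orbits start $\delta$ apart and emit the same word, then during that word the lower one avoids $(-\delta,0)$ and the upper one avoids $(0,\delta)$.

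**2. Counting the Tree.**

For a node $(A,B)$ put $i=|A|$, $j=|B|$ and $q=i+j$. Every $A$ begins with 1 and every $B$ with 0. Call a node *diagonal* if $i=j$. These are the root and the third children.

From a diagonal node with $i=j=Q$, the first two moves reach each pair of lengths $(Qi',Qj')$ with $i',j'$ coprime exactly once, by Euclid's algorithm. Of these pairs, $\varphi(d)$ have $i'+j'=d\ge2$. By induction, $\psi(Q)$ diagonal nodes have $i=Q$, and $\psi(n)$ nodes have $q=n\ge2$.

For $\operatorname{Re}s>\rho$, the recurrence gives $\sum\psi(n)n^{-s}=1/(2-Z(s))$. On the line $s=\rho+\mathrm i\tau$, the equation $Z(s)=2$ forces $2^{\mathrm i\tau}=3^{\mathrm i\tau}=1$, so $\tau=0$.

We use the Wiener–Ikehara theorem (Montgomery & Vaughan, 2007, §8.3). Suppose a Dirichlet series with nonnegative coefficients converges for $\operatorname{Re}s>\rho>0$ and extends analytically to $\operatorname{Re}s=\rho$, except for a simple pole of residue $r$ at $\rho$. Then its coefficient sums are asymptotic to $rT^\rho/\rho$. This gives $\Psi(T)\sim\kappa T^\rho$. Summing over dyadic ranges yields
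$$\sum_{n\le U}\psi(n)(U/n)^s=O(U^\rho)\qquad(0\le s\le7/3).\tag{4}$$

A *$T$-leaf* is a node with $i,j\le T<i+j$. It is the first node with $q>T$ on its branch. We have $\frac1{ij}=\frac1{(i+j)j}+\frac1{i(i+j)}$. So the $T$-leaves reached from one diagonal node by zero or more of the first two moves satisfy $\sum1/(ij)\le Q^{-2}$. By (4),
$$\sum_{T\text{-leaves}}\frac{T^2}{ij}=O(T^\rho).\tag{5}$$

**3. Windows.**

Put $a=\lambda^i$, $b=\lambda^j$ and $\mu=ab$. Applying the branches of (1) in the order given by a word defines an affine map. Write
$$f_A(y)=ay-u,\quad f_B(y)=by+v,\quad f_{AB}(y)=\mu y-u',\quad f_{BA}(y)=\mu y+v'.$$
Then $u'=bu-v$ and $v'=av-u$. As functions of $x$, the quantities $u,v,u',v'$ have slopes $-D_i,D_j,-D_q,D_q$. Hence
$$\Delta=u'+v'=(a-1)v+(b-1)u$$
does not depend on $x$. It equals $\lambda(\lambda-1)$ at the root, and the three moves multiply it by $b$, $a$ and $\mu-1$. So $\Delta>0$.

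Put $\eta=\Delta/\mu$. The *window* of the node is the open interval
$$X=\{x:\ u>0,\ v>0,\ (a-1)v<u,\ (b-1)u<v\}.$$
The last two conditions say $v'<v$ and $u'<u$. On $X$ we have $\eta<\min(u/a,v/b)$. If $X$ is nonempty, then $(a-1)(b-1)<1$.

**Lemma A.1.** *Let $1<\lambda<2$.*

*(i) The root window is $(0,2-\lambda)$. The children of a node have the disjoint windows $X\cap\{v'<0\}$, $X\cap\{u'<0\}$ and $X\cap\{u'<\eta,\ v'<\eta\}$.*

*(ii) For $x\in X$, an orbit at a point of $[-u,v]$ next emits $A$ or $B$, and is then again in $[-u,v]$.*

*(iii) For $x\in X$ and $0<k<q$, we have $R_k\notin(-u,0)$ and $L_k\notin(0,v)$. For $0<k<j$, also $L_k\notin(0,u)$.*

*Proof.* (i) The root is a direct computation. For the first child, the conditions are $u'>0$, $v>0$, $(\mu-1)v<u'$ and $(b-1)u'<v$. The last two are equivalent to $v'<0$ and $(b-1)u<v$. Moreover $v'<0$ implies $u'>0$ and $u>av$. This gives the first window, and the second is its mirror image.

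For the third child, the conditions $(\mu-1)v'<u'$ and $(\mu-1)u'<v'$ say that $u',v'<\eta$. This implies $u',v'>0$, because $u'+v'=\mu\eta$. The identities $(\mu-1)u=au'+v'$ and $(\mu-1)v=u'+bv'$ then give $u>u'$ and $v>v'$. So this window lies in $X$.

(ii) We have $f_A[0,v]=[-u,v']$ and $f_B[-u,0]=[-u',v]$, and both lie in $[-u,v]$. The claim about emitted words is trivial at the root. For the first child, $f_A[0,v]\subset[-u,0)$, so $A$ is followed by $B$. For the third child, $f_A[0,v']\subset[-u,0)$ because $v'<\eta<u/a$. The remaining cases are inherited from the parent or are mirror images.

(iii) The orbit $L$ and the orbit from $R_i=-u$ both emit $B$. So $(*)$ gives the last claim, and the claim on $R_k$ for $i\le k<q$. For $k<i$ use induction, since the parent's $q$ is at least $i$ and its $u$ is no smaller. The claim $L_k\notin(0,v)$ is the mirror image. ∎

**Lemma A.2.** *Let $\lambda>1$, $v>0$ and $v'>0$. Suppose an orbit starts at $y\ge-u$, emits $B(BA)^kB$, and arrives at a point $\le0$. Then $b\mu^k(\mu-1)>1$.*

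*Proof.* We have $f_B(y)\ge-u'$, and $f_{BA}(z)\ge\mu z$ for all $z$. So the arrival point is at least $v-b\mu^ku'$. Since $u<av$, we have $u'<(\mu-1)v$. Thus $v<b\mu^k(\mu-1)v$. ∎

## B PROOF OF THEOREM 4.1

*Proof.* The asymptotics were proved in Appendix A. For $h=0$, the breakpoints of order $n$ are the inputs for which $R$ has least period $n$. The only one of order 1 is $x=1$.

**1. Every Node Gives a Breakpoint.**

Let $\xi$ be the zero of $u'$. At $\xi$ we have $u=\Delta/(\mu-1)>0$, $v=bu$ and $v'=(\mu-1)u$.

Suppose first that $\mu<2$. Then $\xi\in X$, so $R$ emits $AB$ and returns to 0. It does not return earlier: for $0<k<q$, the function $R_k$ is strictly increasing on the open interval $X$ and emits a constant letter there. By Lemma A.1(i), $\xi$ lies in no child's window. So for $\lambda$ near 1, two distinct nodes have distinct points $\xi$. They therefore have distinct words $AB$.

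Since $\lambda>1$, distinct points of a cycle emit distinct infinite sequences, and their order is the lexicographic order of these sequences. Hence the $q$ shifts of $(AB)^\infty$ are distinct. By Lemma A.1(iii), the $i$-th shift is the largest that begins with 0.

Now let $\lambda>1$ be arbitrary. Let $z_0=0,z_1,\dots,z_{q-1}$ be obtained by applying the branches prescribed by $AB$ at $x=\xi$. These numbers are continuous in $\lambda$. Call $\lambda$ *good* if $z_k\ge0$ at each letter 1 and $z_k<0$ at each letter 0.

For good $\lambda$, the $z_k$ form a true cycle, ordered as above. They are distinct, so only $z_0$ vanishes, and the good set is open. The negative ones are at most $z_i=-\Delta/(\mu-1)<0$, so the good set is also closed in $(1,\infty)$. Thus every $\lambda>1$ is good. Each node gives its own breakpoint of order $q$, which proves the lower bound.

**2. There Are No Others When $\lambda^T\le4$.**

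Let $R$ have least period $n\ge2$, with $\lambda^n\le4$. Say that a node *parses* the cycle if the first $n$ emitted letters are a concatenation of blocks $A$ and $B$ in which both occur. The root does so. Choose a parsing node with $q$ maximal.

Consider the values at which blocks start. If the largest were the endpoint of an $A$-block, monotonicity would make it a fixed point of $f_A$, and $B$ would never occur. So it is the endpoint of a $B$-block and is less than $v$. Likewise the smallest is at least $-u$. In particular $u,v>0$, and the cycle begins with $AB$, arriving at $-u'$.

If $u'=0$, the breakpoint is the one from Step 1. If $u'<0$, every $B$-block ends at a positive value and is followed by $A$ within the period. Then $(A,BA)$ parses the cycle, a contradiction.

Let $u'>0$. The infinite periodic block sequence begins with $ABB$. It also contains $AA$, since otherwise $(AB,B)$ would parse the cycle. Hence $v'=f_A(v)>0$. Call two adjacent equal blocks a *double*.

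Suppose successive doubles alternate between $AA$ and $BB$. Then they all start at positions of the same parity, and the first starts at position 2. So a period has an even number of blocks and splits into pairs $AB$ and $BA$. Thus $(AB,BA)$ parses the cycle, a contradiction.

So two successive doubles are equal. If both are $BB$, the sequence contains $B(BA)^kBB$ for some $k\ge0$. This string lies between two occurrences of $AA$. One period therefore has at least $k+2$ blocks $A$ and $k+3$ blocks $B$. By Lemma A.2,
$$\lambda^n\ge b\mu^{k+2}>\frac{\mu^2}{\mu-1}\ge4,$$
a contradiction. If both are $AA$, the mirror image of Lemma A.2 gives the same contradiction, because $u,u'>0$.

**3. Sharpness.**

For $m\ge1$, put $n=2m+3$ and $W=10^{m+2}10^{m-1}$. The orbit $R$ can emit $W$ and return to 0 only at $x=(\lambda^m+1)/D_n$. At this input, $xD_{m+3}>1$ always holds. Also $xD_{m+2}<1$ holds exactly when
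$$\lambda^{m+2}>\lambda+1.\tag{6}$$
Under (6), the first spike after time 0 is at time $m+3$. The values $R_{m+4},\dots,R_n$ then increase to $R_n=0$. So $W$ is the word of a breakpoint exactly when (6) holds.

Condition (6) fails for $\lambda$ near 1, so by Step 1 $W$ is not the word of a node. For $\lambda=K^{1/T}$ and $m=\lfloor(T-3)/2\rfloor$, the two sides of (6) tend to $\sqrt K$ and 2. So for $K>4$ and large $T$ there is an extra breakpoint. ∎

## C PROOF OF THEOREM 4.2

*Proof.* Let $1<\lambda<2$. In Steps 1–4, $h$ is arbitrary and implied constants are absolute.

**1. Separated Breakpoints.**

A breakpoint $x$ of order $s$ splits a cell $(x^-,x^+)$, which we call *its* cell. Its finite endpoints have orders $s-k$ and $s-l$, where $k,l\ge1$ are the left and right *delays*. By (3),
$$R_k(x^-)=-D_s(x-x^-),\qquad L_l(x^+)=D_s(x^+-x).\tag{7}$$
Fix a bounded open interval $Y$ and a number $\eta>0$. Call a breakpoint $x\in Y$ *left-thin* if $x^-\in Y$ and $D_s(x-x^-)<\eta$. Define *right-thin* symmetrically. Call $x$ *thin* if it is both.

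**Lemma C.1.** *Suppose $L_k\notin(0,\eta)$ on $Y$ for $0<k<r$. Then at most $1+|Y|D_t/\eta$ breakpoints in $Y$ with order in $(t-r,t]$ fail to be left-thin.*

*Proof.* Suppose two of them satisfy $0<x'-x<\eta/D_t$. As $x'$ is not left-thin, its cell contains $[x,x')$. So all breakpoints in $[x,x')$ have larger order than $x'$. Let $z$ have the least order among them. Then $z^+=x'$, with right delay $l<r$. Now (7) gives $L_l(x')\in(0,\eta)$, a contradiction. ∎

**2. Collars.**

Call $Y$ a *left collar* with parameters $(q,\eta)$ if the following hold, where $\mu=\lambda^q$ and $\gamma=\mu/(\mu-1)$.

- (C0) $|Y|\le(\lambda-1)\eta$.
- (C1) On $Y$, $R_k\notin(-\eta,0)$ and $L_k\notin(0,\eta)$ for $0<k<q$.
- (C2) On $Y$, $R_k\in(-\eta,0)$ implies $\lambda^k>\gamma$.

A *right collar* is the mirror image of a left collar. By Lemma A.1(i), a window $X$ is covered by its children's windows, at most four points, and the intervals
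$$Y^-=X\cap\{u'>\eta,\ v'>0\},\qquad Y^+=X\cap\{v'>\eta,\ u'>0\}.$$
We check that $Y^-$ is a left collar with the node's parameters $(q,\eta)$. By symmetry, $Y^+$ is then a right collar.

On $Y^-$, the function $u'$ has slope $-D_q$ and lies in $(\eta,\mu\eta)$. This gives (C0). Lemma A.1(iii) gives (C1).

For (C2), note that $R$ emits $AB$ while avoiding $(-\eta,0)$, and arrives at $-u'$. Whenever $R$ is at a point $y\in[-u,-u']$, it emits $B$. During this block it avoids $(-\eta,0)$, by $(*)$ applied with $L$. If $f_B(y)\ge0$, it next emits $A$. It again avoids $(-\eta,0)$, by $(*)$ applied with the orbit from $v=f_B(y)+b|y|$. It then arrives at
$$\mu y+v'\le-\mu u'+\mu\eta-u'<-u',$$
and the argument repeats. So a visit to $(-\eta,0)$ at time $k$ comes no earlier than the end of a word $AB(BA)^rB$ that leaves $R$ negative. Lemma A.2, applied from $R_i=-u$, gives $\lambda^k\ge b\mu^{r+1}>\gamma$.

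Outside the root window, $(1-\lambda,0)$ is a left collar with $q=\eta=1$, because there $R_k<-1$ for all $k\ge1$. On $(-\infty,1-\lambda]$ we have $L_k\le0$ for all $k$. By (7), no right endpoint $x^+$ lies in this half-line, so it contains at most one breakpoint of each order. The mirror statements cover $x>2-\lambda$.

**3. Counting Inside a Collar.**

**Lemma C.2.** *A collar contains $O(\gamma^{7/3}\lambda^T)$ breakpoints of order at most $T$.*

*Proof.* It suffices to treat a left collar $Y$. Let $n(T)$ be the count and $\nu(T)=\max_{t\le T}\lambda^{-t}n(t)$. Both vanish for $T\le0$. Group the orders into ranges $(t-q,t]$ with $t=T,T-q,\dots$ positive. Over these ranges, $\sum\lambda^t\le\gamma\lambda^T$.

*Breakpoints that are not thin.* By (C0), $1+|Y|D_t/\eta\le\lambda^t$. Lemma C.1 and its mirror image therefore bound their number by $2\gamma\lambda^T$.

*Spacing of thin breakpoints.* By (7) and (C1), both delays of a thin breakpoint are at least $q$. Suppose a thin $z$ lies in the cell of another breakpoint $x$. Then $z^-$ or $z^+$ also lies in that cell, so the order of $z$ exceeds that of $x$ by at least $q$.

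Cells are nested or disjoint. Hence thin breakpoints in one range of orders have disjoint cells. Also, thin breakpoints with the same left endpoint have delays at least $q$ apart. Counting by that endpoint, the number of thin breakpoints of order at most $T$ with left delay at least $k$ is at most
$$\sum_{r\ge0}n(T-k-rq)\le\gamma\lambda^{T-k}\,\nu(T-k).\tag{8}$$
The same bound holds for right delays.

*A first estimate.* Let $k_0$ be the least integer with $k_0\ge q$ and $\lambda^{k_0}\ge\gamma$. Since $1/\mu+1/\gamma=1$, we have $\lambda^{k_0}\ge2$. By (C2), every thin breakpoint has left delay at least $k_0$. So (8) gives
$$\nu(T)\le2\gamma+\nu(T-k_0).$$
Let $m$ be the largest integer with $\lambda^m<4\gamma$. Then $m<3k_0$, so $\nu(m)\le6\gamma$ and $n(m)\le24\gamma^2$.

Apply this estimate with $h=0$ and with $h=1$. We obtain at most $48\gamma^2$ *division points* in $Y$. On each open interval between them, all $R_k$ and $L_k$ with $1\le k\le m$ are affine with slope $D_k$ and do not vanish. We now return to the given $h$.

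*Long delays.* By (8), at most $2\gamma\lambda^{T-m-1}\nu(T)\le\frac12\lambda^T\nu(T)$ thin breakpoints have a delay above $m$.

*Short delays.* Consider the thin breakpoints with orders in $(t-q,t]$ and delays $k,l\le m$. If there are any, then $\lambda^t>\gamma$. Their cells are disjoint, so at most $96\gamma^2\le96\gamma\lambda^t$ of the closed cells contain a division point.

Every other closed cell lies in one interval $(p,p')$ of the division. By (7), $R_k<0<L_l$ throughout this interval. Therefore $-R_k(x^-)\ge D_k(p'-x^-)$ and $L_l(x^+)\ge D_l(x^+-p)$. Moreover $\lambda^k-1\ge\gamma/2$ and $\lambda^l-1\ge\mu-1\ge1/(2\gamma)$. By (7), every $z$ in the cell satisfies
$$\lambda^t(x^+-x^-)\ \ge\ \frac\gamma2(p'-z)+\frac1{2\gamma}(z-p)\ \ge\ \frac{\gamma^{2/3}}2\,(p'-z)^{5/6}(z-p)^{1/6}.$$
The integral of $1/(x^+-x^-)$ over a cell is 1. So the number of these cells in $(p,p')$ is at most
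$$2\lambda^t\gamma^{-2/3}\int_p^{p'}(p'-z)^{-5/6}(z-p)^{-1/6}\,dz=4\pi\lambda^t\gamma^{-2/3}.$$
Summing over at most $49\gamma^2$ intervals, and then over the ranges of orders, bounds the short-delay count by $O(\gamma^{7/3}\lambda^T)$.

Altogether $\nu(T)\le O(\gamma^{7/3})+\frac12\nu(T)$, which proves the lemma. ∎

**4. Deriving the Upper Bound.**

Put $\varepsilon=\ln\lambda\asymp\lambda-1$.

*Case $\lambda^T>2$.* Here $G_\lambda(T)\asymp\lambda^T\varepsilon^{-\rho}$. The set $\{s,t>0:(e^s-1)(e^t-1)<1\}$ is closed under decreasing either coordinate. Its area is $\int_0^\infty-\ln(1-e^{-s})\,ds=\pi^2/6$. So a diagonal node with $i=Q$ leads, by the first two moves, to $O((Q\varepsilon)^{-2})$ nonempty windows, and to none unless $Q<1/\varepsilon$. By (4), there are $O(\varepsilon^{-\rho})$ nonempty windows in all.

Since this number is finite, the root window is covered by the collars of these nodes and $O(\varepsilon^{-\rho})$ points. We have $\gamma\le1+1/(q\varepsilon)$. So (4) gives
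$$\sum_{\text{collars}}\gamma^{7/3}=O\Big(\varepsilon^{-\rho}+\sum_{q\le1/\varepsilon}\psi(q)(q\varepsilon)^{-7/3}\Big)=O(\varepsilon^{-\rho}),$$
including the two outer collars. Apply Lemma C.2. The two half-lines add at most $2T\le2\lambda^T/\varepsilon$ breakpoints.

*Case $\lambda^T\le2$.* Here $G_\lambda(T)\asymp T^\rho$. Stop subdividing at the $T$-leaves. Then $\mathbb R$ is covered by the leaf windows, the collars with $q\le T$, the two half-lines and $O(\Psi(T))$ points.

Each of these left collars has $\gamma\ge2\ge\lambda^T$. By (C2), it contains no left-thin breakpoint of order at most $T$. Lemma C.1 bounds its count by $\lceil T/q\rceil\lambda^T\le4T/q$. The same holds for right collars. By (4), the total is $O(T^\rho)$.

Let $Y$ be the open left half of a leaf window. Then $u\ge D_i|Y|$ on $Y$. Apply Step 1 with $D_i|Y|$ in place of $\eta$. Since $T<q$, Lemma A.1(iii) shows that no breakpoint of order at most $T$ is left-thin. It also shows that Lemma C.1 applies with $r=j$. So the count in $Y$ is at most
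$$\lceil T/j\rceil\,(1+D_T/D_i)\le6T^2/(ij).$$
The right half is symmetric. By (5), the leaves contribute $O(T^\rho)$. This proves (a).

**5. Deriving the Lower Bound.**

If $h=0$ and $\lambda^T<64/(2-\Lambda)$, Theorem 4.1 suffices. So assume $\lambda^T\ge64/(2-\Lambda)$. Put $U=\lfloor\ln\Lambda/\varepsilon\rfloor\ge1$, and note that $T\ge2U$.

Consider the diagonal nodes with $U/2<Q\le U$. None descends from another, because $Q$ would at least double. Their windows are therefore disjoint. Their number is $\Psi(U)-\Psi(U/2)\asymp U^\rho$.

For such a node, $a=\lambda^Q\le\Lambda$, and $\delta=u+v=\Delta/(a-1)$ is constant. The window is $X=\{u,v<\delta/a\}$, of length $(2-a)\delta/(aD_Q)$.

Call $x\in X$ *trapped* if $y_t(x)\in[-u,v]$ for some $t\le T$. By Lemma A.1(ii), this then holds for some $t\in(T-Q,T]$. As $|y_t(x)|\le\delta$ and $y_t$ has slope $D_t$ on cells, $x$ lies within $\delta/D_{T-Q}$ of a breakpoint of order at most $T$. Let $n$ be the number of such breakpoints in $X$. If at least half of $X$ is trapped, then
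$$n+1\ \ge\ \frac{|X|\,D_{T-Q}}{4\delta}\ \ge\ \frac{(2-a)\lambda^T}{4a^3}\ \ge\ \frac{(2-\Lambda)\lambda^T}{32}.$$
Here we used $D_{T-Q}\ge\lambda^{T-2Q}D_Q$. Thus $n\ge(2-\Lambda)\lambda^T/64$, and summing over the windows gives the claim.

It remains to check that half of each window is trapped. For $h=0$, Lemma A.1(ii) gives $R_Q\in[-u,v]$, so all but finitely many points are trapped.

For $h\in[0,1]$, the same lemma at the root gives $|y_t|\le1$ on $X$ for all $t$. Since $D_t\to\infty$, every open interval $J\subset X$ contains a breakpoint. Let $t$ be the least order of one. Then $y_t$ maps $J$ affinely onto an interval of length at most 2 that contains 0. On $X$ we have $u,v>d:=\delta(1-1/a)$. So a fraction at least $d/2$ of $J$ is mapped into $[-d,d]$ and is eventually trapped.

By the Lebesgue density theorem, almost every $x\in X$ is eventually trapped. There are finitely many windows, so half of each is trapped once $T\ge T_0(\lambda,h)$. ∎

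## D PROOF OF COROLLARY 5.1

*Proof.* By Appendix B, Step 1, the sequence $(AB)^\infty$ has least period $q$ and is the smallest of its shifts that begin with 1. Distinct nodes have distinct words $AB$, so they have disjoint sets of shifts. By the Fine–Wilf theorem, two distinct sequences with periods at most $n/2$ differ within their first $n$ letters. Hence, for $n\ge4$,
$$F(n)\ge\sum_{2\le q\le n/2}q\,\psi(q)\asymp n^{\rho+1}.$$

Conversely, every word counted by $F(n)$ occurs in a concatenation of the blocks $A,B$ of some $2n$-leaf. For nodes at or below such a leaf this is immediate. For nodes above, follow first children down to a leaf.

Say $i\ge j$, so that $n<i\le2n$. The word is then a factor of $AB^kA$ for some $0\le k\le n/j+3$. These $O(n/j)$ strings have length $O(n)$. So the leaf contributes $O(n^2/j)=O(n^3/(ij))$ words. Summing with (5) gives $F(n)=O(n^{\rho+1})$. ∎

## E LIMITATION

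The results concern constant inputs and exact arithmetic. They apply to the recurrence that defines TE-LIF, and do not cover the hardware variant in Anonymous (2026, Appendix B), which accumulates all input before firing. Regions near the critical leak can be very narrow, so the counts imply nothing about detection accuracy. For $h\ne0$, the lower bound is proved only for $h\in[0,1]$ and sufficiently long latency.
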